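# Peeling Without Counters: Truss Decomposition in the Semi-Asymmetric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-asymmetric algorithms treat a graph with $n$ vertices and $m$ edges as read-only. They work in $O(n)$ words of memory, to which a relaxed model adds a constant number of bits per edge. Truss decomposition has been cited as a problem that does not fit this setting, and its fast algorithms keep a triangle counter on every edge.

We show that the counters are unnecessary. Given sorted adjacency lists, a deterministic parallel algorithm with fetch-and-add reports the exact trussness of every edge to a write-only stream, using $m+o(m)$ bits and $O(n)$ words. Its work and depth are within polylogarithmic factors of the bounds for peeling with counters. A sequential Monte Carlo variant uses $O(m)$ bits and $O(n)$ words, and runs in $O(m^{3/2}\log^{1+\varepsilon}n)$ time for any fixed $\varepsilon>0$. The deterministic method also reports exact core numbers in near-linear work with $n+o(n)$ bits.

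Assuming that circuits cannot be evaluated simultaneously in polynomial time and truly sublinear space, we show that no polynomial-work algorithm finds even the 6-truss with $O(n+m^{1-\delta})$ writable words, for any $\delta>0$.

## 1 Introduction

Large graphs can be held in non-volatile memory, which is much cheaper to read than to write. Dhulipala et al. [11] proposed leaving such a graph untouched, and introduced the Parallel Semi-Asymmetric Model (PSAM) to analyze algorithms that do so. The *regular* PSAM has $O(n)$ words of small-memory. The *relaxed* PSAM has $O(n+m/\log n)$ words, which is room for a *graph filter*: one bit per edge, recording whether the edge has been deleted. Their Sage engine solves 18 problems without writing to the large-memory.

They name $k$-truss as a problem that seems to need writes, because the trussness values occupy $\Theta(m)$ words. This argument applies only when all the values must be stored. A single $k$-truss is a set of edges and fits in a filter, and trussness values can be passed to a consumer as they are found.

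The harder obstacle is inside the algorithm. Trusses are computed by *peeling*, which repeatedly deletes the edges lying in the fewest triangles. Fast implementations keep a counter for every edge [5, 18, 19], and in a dense graph each counter takes $\Theta(\log n)$ bits. Recounting after every lost triangle avoids the counters, but raises the bound for dense graphs from $O(m^{3/2})$ to $O(m^2)$. Approximate counters alone do not suffice, since an exact algorithm must notice the moment at which a count reaches its threshold. We therefore ask:

> *Can a graph be peeled exactly, and nearly as fast as with counters, when the filter is essentially the only state kept for its edges?*

We show that it can. Our algorithm runs in epochs, and gives a counter only to an edge that is about to be deleted or whose distance to the threshold has halved during the current epoch. If the table of counters overflows, many edges have made progress, and this pays for a new epoch. To recognize these edges we use an approximate counter that has no stored state.

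Table 1 summarizes the bounds. The algorithms lose logarithmic factors in work, and we have not implemented them.

| Problem | Source | Writable memory | Work | Depth |
|---|---|---|---|---|
| Truss | [5, 19] | $O(m)$ words | $O(m\alpha)$ | sequential |
| Truss | Theorem 1 | $O(m)$ bits† | $O(m\alpha\log^6 n)$ | $O(\rho\log^2n+\log^5n)$ |
| Truss | Theorem 1 | $m+o(m)$ bits† | $O(m\alpha\log^7 n)$ | $O(\rho\log^2n+\log^6n)$ |
| Truss | Theorem 2‡ | $O(m)$ bits† | $O(m^{3/2}\log^{1+\varepsilon}n)$ | sequential |
| Core | [15] | $O(n)$ words | $O(m)$ | sequential |
| Core | Theorem 1 | $n+o(n)$ bits | $O(m\log^7n)$ | $O(\rho\log^2n+\log^6n)$ |
| Core | Theorem 2‡ | $O(n)$ bits | $O(m\log^{1+\varepsilon}n)$ | sequential |

*Table 1: Exact decomposition with sorted, read-only adjacency lists and write-only output. Here $\alpha$ is the arboricity and $\rho$ is the number of peeling rounds. † Plus $O(n)$ words. ‡ Correct with high probability.*

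Our contributions are as follows.

1. A deterministic parallel peeling algorithm that places truss decomposition, with streamed output, in the relaxed PSAM with no large-memory writes (Section 3).
2. A sequential Monte Carlo algorithm whose overhead is only $\log^{1+\varepsilon}n$ (Section 4).
3. A separation of the regular and relaxed models, conditional on a hypothesis about circuit evaluation (Section 5.1).
4. A randomized approximation of trussness in the regular PSAM, with small relative error and additive error $O(\sqrt{m/n}\log n)$. Under the same hypothesis, the exponent $1/2$ is optimal for polynomial work (Section 5.2).

## 2 Preliminaries

**Graph Notation.** Graphs are simple and undirected, have no isolated vertices, and are stored in compressed sparse row (CSR) format with sorted lists. We use the bounds $\sum_{uv\in E}\min(\deg u,\deg v)\le 2m\alpha$ and $\alpha=O(\sqrt m)$ [6]. We write $h=\lceil\log_2 n\rceil$. An event holds *with high probability* (whp) if it fails with probability at most $n^{-C}$, for a constant $C$ of our choice. The notation $\tilde O$ hides polylogarithmic factors.

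**Parallel Cost Model.** We use the work and depth measures of the PSAM, with binary forking and words of $\Theta(\log n)$ bits. Atomic fetch-and-add has unit cost. Sage uses the same instruction for its $O(n)$-word core algorithm. To *report* a value is to send it to a write-only stream, which does not count as memory.

We count shared memory together with the stack of a depth-first execution. Our stacks have $O(\log n)$ words, so work stealing on $p$ processors adds $O(p\log n)$ words [4].

**Parallel Primitives.** A balanced search tree of polynomial size takes linear space and supports searching and splitting in $O(\log n)$ work. A batch of $j$ keys can be sorted and then inserted or deleted in $O(j\log n)$ work and $O(\log^2n)$ depth [3].

**Peeling Instances.** An instance has $N$ *items* and a family of *hyperedges*. Item $x$ has $d_x\le n$ *slots*. Each hyperedge containing $x$ occupies exactly one slot of $x$, and the other slots are blank. Let $L=\sum_x d_x$. We consider two instances.

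- **Cores.** Items are vertices, hyperedges are edges, and slots are positions in adjacency lists. Here $N=n$ and $L=2m$.
- **Trusses.** Items are edges and hyperedges are triangles. If $\deg u\le\deg v$, with ties broken by index, then $uv$ has one slot for each neighbor $w$ of $u$. The slot holds $uvw$ if this is a triangle. Here $N=m$ and $L\le2m\alpha$. We number the edges using $O(n)$ words of prefix sums.

By binary search, $O(\log n)$ work suffices to read a slot, or to find the slot that a hyperedge occupies in one of its items.

For a set $A$ of items and $x\in A$, the *support* $\operatorname{sup}_A(x)$ is the number of hyperedges that contain $x$ and lie inside $A$. Let $C_k$ be the largest set in which every item has support at least $k$, and let $\kappa(x)=\max\{k:x\in C_k\}$. Thus $C_k$ is the $k$-core or the $k$-truss, indexed as in [5], and $\kappa$ is the core number or the trussness.

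A state $(A,k)$ is *valid* if $C_{k+1}\subseteq A\subseteq C_k$. We call $k$ the *level*. The *slack* of $x\in A$ is $\operatorname{sup}_A(x)-k$, and $x$ is *ripe* if its slack is at most zero. The following fact is standard.

**Lemma 1.** *Let $(A,k)$ be valid. Every ripe item has $\kappa(x)=k$, and removing ripe items preserves validity. If $k'>k$ and every support in $A$ is at least $k'$, then $(A,k')$ is valid.*

*Proof.* An item of $C_{k+1}$ has support greater than $k$ in $A$, so ripe items lie in $C_k\setminus C_{k+1}$. For the last claim, $A\subseteq C_{k'}$ by maximality, and $C_{k'+1}\subseteq C_{k+1}\subseteq A$. ∎

Our exact algorithms start with all items at level 0 and make only these two kinds of move. Slacks therefore never increase. When the level first reaches or passes $j$, we have $A=C_j$, so stopping there leaves the $j$-truss in the filter.

Ordinary parallel peeling starts from the same state $(A_0,k_0)$. Round $j$ sets $k_j$ to the larger of $k_{j-1}$ and the minimum support in $A_{j-1}$, then removes all ripe items to obtain $A_j$. The number of rounds is $\rho$.

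## 3 Semi-Asymmetric Peeling

Our main result is the following tradeoff.

**Theorem 1.** *For either instance and every integer $1\le B\le N$, a deterministic algorithm reports all values $\kappa(x)$ in*
$$O\big(L\,(N/B)\log^5n\big)\ \text{work and}\ \ O\big(\rho\log^2n+(N/B)\log^4n\big)\ \text{depth}.$$
*It makes no large-memory writes. It uses $N$ bits and $O(B+\log n)$ words, in addition to the edge numbering for trusses.*

The choices $B=\lceil N/h\rceil$ and $B=\lceil N/h^2\rceil$ give the entries of Table 1.

### 3.1 Stateless Counting

Consider a growing set $X$ of slots of one item. We want to learn when $|X|$ has grown substantially, while storing nothing about its earlier sizes.

**Definition.** Pad the $d\le n$ slots to a power of two, and view them as the leaves of a binary tree of height at most $h$. Let $\operatorname{rd}(z)$ keep the leading $\lceil\log_2 2h\rceil+1$ bits of the integer $z$ and set the others to zero. This map is monotone, satisfies $(1-\frac1{2h})z\le\operatorname{rd}(z)\le z$, and takes $O(h^2)$ values on $[0,2^h]$.

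A leaf has value 1 if it belongs to $X$ and value 0 otherwise. An internal node has value $\operatorname{rd}(z_1+z_2)$, where $z_1,z_2$ are the values of its children. Let $a(X)$ be the value of the root. Since $(1-\frac1{2h})^h\ge\frac12$,
$$a(X)\le |X|\le 2a(X).\tag{1}$$
The tree is never stored. Each value is recomputed from the leaves below it when needed.

**Lemma 2.** *Let $\emptyset=X_0\subseteq X_1\subseteq\cdots$. Suppose that step $t$ starts one thread for each slot of $X_t\setminus X_{t-1}$, and that membership in $X_{t-1}$ and $X_t$ can be tested in $O(\log n)$ work. Without shared writes, the threads can elect exactly one of themselves if $a(X_t)\ne a(X_{t-1})$, and none otherwise. The elected thread knows both values. Each step has depth $O(\log^2n)$, and all steps together take $O(d\log^4n)$ work.*

*Proof.* Each thread initially *holds* its leaf. A thread holding a non-root node computes the old and new values of that node, its sibling and its parent. It goes on to hold the parent if the parent's value changed and its own node is the leftmost child whose value changed. Otherwise it stops.

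A changed internal node has a changed child. By induction on height, every changed node is held by exactly one thread, and no unchanged node is held. The holder of the root is elected.

Holding a node with $j$ leaves below it costs $O(j\log n)$ work and $O(\log n)$ depth. Values are monotone in $X$, so each node changes $O(h^2)$ times over all steps. The leaf counts of all nodes sum to $O(dh)$. The total work is $O(dh^3\log n)$. ∎

### 3.2 Our Algorithm

We store $A$ as a bit vector and divide the run into *epochs*. Let $(A^\circ,k^\circ)$ be the state at the start of the current epoch. We keep $R=A^\circ\setminus A$ in a search tree, with the iteration in which each item was removed. We also keep an integer $g$ that bounds how far the level has risen during the epoch.

For $x\in A$, define two quantities:

- $\sigma(x)=\operatorname{sup}_{A^\circ}(x)-k^\circ$ is the slack of $x$ at the start of the epoch.
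- $X(x)$ is the set of slots of $x$ whose hyperedges lie inside $A^\circ$ but not inside $A$.

Call $x$ *critical* if
$$\sigma(x)\le 2a(X(x))+g.$$
This can be tested from $A$ and $R$ in $O(d_x\log n)$ work and $O(\log n)$ depth. A *scan* tests every item of $A$. A table $T$ of capacity $B$ holds the critical items and their current supports.

We repeat the following epoch until $A$ is empty.

1. **Start.** Set $k^\circ\gets k$, $g\gets0$ and $R\gets\emptyset$, and scan. The critical items are now exactly the ripe ones. If there are more than $B$, report and remove $B$ of them and end the epoch. Otherwise put them in $T$.
2. While $A\ne\emptyset$ and $|R|<B$, let $\mu$ be the minimum support in $T$, or $\infty$ if $T$ is empty, and do one of the following.
   - **Widen**, if $\mu>k^\circ+g$. Set $k\gets k^\circ+g+1$, then set $g\gets2g+1$, and rebuild $T$ by a scan.
   - **Peel**, otherwise. Set $k\gets\max(k,\mu)$, and let $F$ be the items of $T$ with support at most $k$. Report them with value $k$, move them from $A$ to $R$, and update $T$.

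   If either operation leaves more than $B$ critical items, end the epoch.

**Updating the Table.** Within an epoch, a critical item stays critical until it is removed. During Peel, an item $x$ can become critical only if $a(X(x))$ changes.

We first delete $F$ from $T$. We then read all slots of all $y\in F$ in parallel. A hyperedge $e$ found at $y$ is processed if $e\subseteq A\cup F$ and $y$ is the least item of $e\cap F$. For each $x\in e\cap A$, we start a thread at the slot of $e$ in $x$. Thus each slot that has just joined some $X(x)$ receives exactly one thread.

If $x\in T$, the thread records a decrement by fetch-and-add. The first thread to do so appends $x$ to a list of changed entries. If $x\notin T$, the thread runs Lemma 2. The elected thread tests whether $x$ is critical and, if so, appends $x$ and its support to a list of new entries.

These lists, and the output of a scan, are arrays of length $B$ indexed by fetch-and-add. Entries beyond the first $B$ are counted but not stored. We keep $T$ in two search trees, ordered by item and by (support, item), and apply the lists as batches.

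### 3.3 Work-Depth Analysis

**Lemma 3.** *The state is always valid, and each Peel removes the nonempty set of all ripe items.*

*Proof.* Start establishes the invariant
$$g/2\le k-k^\circ\le g,\tag{2}$$
and both Widen and Peel preserve it. By (1), an item $x\in A$ that is not critical satisfies
$$\operatorname{sup}_A(x)=k^\circ+\sigma(x)-|X(x)|>k^\circ+g.$$
Hence, when Widen is chosen, every support in $A$ is at least the new level. When Peel is chosen, $\mu$ is the minimum support in all of $A$. The new level is then at most $k^\circ+g$, so every ripe item is in $T$. Lemma 1 applies in both cases. ∎

**Lemma 4.** *There are $O((N/B)\log n)$ epochs.*

*Proof.* Give an item potential 0 if it has been removed, 1 if it is ripe, and $2+\lfloor\log_2 z\rfloor$ if it has slack $z\ge1$. No potential ever increases, and the initial total is $O(N\log n)$. We show that each epoch except the last lowers the total by at least $B$.

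This is clear if the epoch removes at least $B$ items. Otherwise it ends after an iteration of step 2 that leaves more than $B$ critical items. If any item had $\sigma\le0$, the first iteration was a Peel that removed all such items. Each remaining critical item therefore has $\sigma(x)\ge1$. By (1) and (2), its slack is now
$$\sigma(x)-|X(x)|-(k-k^\circ)\ \le\ \sigma(x)-a(X(x))-g/2\ \le\ \sigma(x)/2.$$
Its potential has fallen by at least one during the epoch. ∎

**Lemma 5.** *There are at most $\rho$ Peel operations in the whole run.*

*Proof.* We show that $A\subseteq A_j$ after $j$ of them. Suppose $A\subseteq A_j$ just before a Peel that removes $F$ at level $k$. Every $x\in F$ has $\kappa(x)=k$, and $A_j\subseteq C_{k_{j+1}}$, so $k\ge k_{j+1}$. Every $y\in A\setminus A_{j+1}$ then satisfies
$$\operatorname{sup}_A(y)\le\operatorname{sup}_{A_j}(y)\le k_{j+1}\le k,$$
and is removed by Lemma 3. ∎

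*Proof of Theorem 1.* Correctness follows from Lemmas 1 and 3. Since $|T|\le B$ and $|R|<2B$, everything except the bit vector fits in $O(B+\log n)$ words.

Each Widen doubles $g+1$, and the level is at most $n$. By (2), an epoch has $O(\log n)$ scans, each of work $O(L\log n)$. The elections of an epoch take $O(L\log^4n)$ work by Lemma 2. Each item has $O(h^2)$ elected threads per epoch, so their tests take $O(L\log^3n)$ work. Reading the slots of removed items and updating the trees takes $O(L\log n)$ work. Multiplying by the number of epochs gives the work bound.

Each Start, Widen and Peel has depth $O(\log^2n)$. By Lemmas 4 and 5, there are $O(\rho+(N/B)\log^2n)$ of them. ∎

## 4 Reducing the Overhead

In the sequential setting, randomization removes most of the logarithmic factors.

**Theorem 2.** *Fix $\varepsilon>0$. There are sequential algorithms, correct whp and making no large-memory writes, that report*

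- *all core numbers in $O(m\log^{1+\varepsilon}n)$ time with $O(n)$ bits;*
- *all trussness values in $O(m^{3/2}\log^{1+\varepsilon}n)$ time with $O(m)$ bits and $O(n)$ words.*

Throughout this section, $q=\lceil h^{\varepsilon/2}\rceil$, $c$ is a large integer constant, and $n$ is sufficiently large.

### 4.1 Our Algorithm

**Moves and Hits.** We store $A$ and the set of ripe items as bit vectors, each with a binary tree of ORs above it. A *move* reports and removes the least ripe item, or increments $k$ if there is none. A move *hits* a surviving item if it lowers that item's slack. Two items share at most one hyperedge, so a hit lowers the slack by exactly one.

We give $x$ another $d_x$ slots, the $j$-th of which is hit when $k$ becomes $j$. Every hit on $x$ now has its own slot. There are $O(L)$ hits, and they can be enumerated in $O(L\log n)$ time. We process the hits of a move after updating $(A,k)$. The remaining task is to detect when a slack reaches zero.

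**Recounts.** We again use epochs, now keeping $A^\circ$ as a second bit vector. A *recount* of $x$ computes its current slack and $\sigma(x)$. Let $W\ge L$ bound the time to recount every item once. For cores, $W=O(m)$.

For trusses, we store the bits of each edge at both of its CSR positions and intersect adjacency lists by doubling search. If $\deg u\le\deg v$, the intersection for $uv$ takes time
$$O\big(\deg u\cdot\log(2\deg v/\deg u)\big)=O\big(\sqrt{\deg u\deg v}\big).$$
Since $\sum_{uv\in E}\deg u\deg v\le2m^2$, the Cauchy–Schwarz inequality gives $W=O(m^{3/2})$.

**Item States.** An epoch begins by recounting every item. Whenever a recount finds slack at most zero, the item is marked ripe. Whenever it finds slack between 1 and $h^6$, the item is *low*. The other items begin the epoch *dormant* and may later become *tracked*. Below, $z$ is the slack found by the item's latest recount.

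- A **low** item stores $j=\lfloor\log_q z\rfloor$, which has $O(1)$ possible values. Each hit triggers a recount with probability $\min(1,ch/q^j)$.
- A **tracked** item stores $j=\lfloor\log_2z\rfloor$ and a counter, in $O(\log h)$ bits. Each hit increments the counter with probability $2ch/2^j$. When the counter reaches $ch$, we recount and reset it.
- A **dormant** item stores $O(1)$ bits, as described next. When it *wakes*, we recount it, and it becomes tracked unless it is low.

The epoch ends as soon as $B=\lceil N/\log_2h\rceil$ items have become tracked. We then discard the unprocessed hits of the current move, since the next epoch recounts everything.

**Waking.** Let $w=h^4$. At the outset, sample one uniformly random slot number from each block of $w$ consecutive numbers. All items use this sample.

For a dormant item, let $Y$ be the set of its sampled slots that have been hit during the epoch. We apply Lemma 2 to $Y$, using a tree on the sampled slots only. Define
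$$i=\big\lceil\log_2\big(4w\,a(Y)+2chw\big)\big\rceil,\qquad J=\lfloor\log_2\sigma\rfloor-1.$$
Initially $i<J$, because $\sigma>h^6$. The item must wake at the first hit after which $i\ge J$. Lemma 2 reveals every change in $i$, but $J$ is too long to store.

Both numbers are $O(h)$, so they have $O(1)$ digits in base $q$. The item stores only the most significant digit position $t$ at which they differed at its latest recount. It is recounted whenever $\lfloor i/q^t\rfloor$ changes, and then it either wakes or updates $t$.

Between recounts, $\lfloor i/q^t\rfloor<\lfloor J/q^t\rfloor$, so the item wakes at the correct hit. As $i$ grows toward $J$, the position $t$ never increases, and each value of $t$ causes at most $q$ recounts. A dormant item thus has $O(q)$ recounts per epoch.

### 4.2 Analysis

**Random Choices.** The correct sequence of moves depends only on the input. Draw independent coins in advance for each hit of this sequence, each of the two randomized rules, and each $j$. A *window* is a run of consecutive hits on one item. There are polynomially many windows, so Chernoff bounds give all of the following whp.

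- **(a)** For the low rule with parameter $j$, every window of $q^j$ hits contains a success. Every window of at most $q^{j+1}$ hits contains $O(qh)$ successes.
- **(b)** For the tracked rule with parameter $j$, every window of $2^j$ hits contains at least $ch$ successes. Every window of $2^j/4$ hits contains fewer than $ch$.
- **(c)** If a window has $\xi$ hits, of which $\eta$ are on sampled slots, then $\xi/2-chw\le w\eta\le2\xi+chw$.

For (c), note that $\eta$ is a sum of independent indicators, one per block, with mean $\xi/w$. These statements cover every window, so it does not matter that the epoch boundaries depend on the coins. Assume that they hold.

**Correctness.** We argue by induction over the moves. By (a) and (b), a low or tracked item is recounted no later than the hit that takes its slack to zero.

For a dormant item with $\xi$ hits in the current epoch, (1) and (c) give
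$$\xi\le2^i\le16\xi+12ch^5.\tag{3}$$
While $i<J$, we have $\xi\le\sigma/4$. The item therefore wakes with positive slack. Every item is marked ripe at the correct time, and the algorithm follows the correct sequence of moves.

**Running Time.** When an item wakes, $2^i\ge2^J>\sigma/4$. Since $\sigma>h^6$, inequality (3) gives $\xi\ge\sigma/128$. The item has thus lost a constant fraction of its slack in this epoch, which can happen $O(h)$ times. Hence there are $O(Nh/B)=O(h\log h)$ epochs.

Over the whole run, an item has $O(qh)$ recounts under the low rule, by (a). It has $O(h)$ under the tracked rule, because by (b) each follows the loss of at least an eighth of its slack. Epoch starts and dormancy contribute $O(qh\log h)$ recounts.

The trees on sampled slots have $O(d_x/w)$ leaves, so Lemma 2 costs $O(L)$ per epoch. The total time is $O(Wqh\log h)=O(W\log^{1+\varepsilon}n)$. We abort if this bound is exceeded.

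**Memory Usage.** Group the items into blocks of $h$. Each block keeps its tracked records, with their offsets in the block, packed into a linked list of words. The lists are cleared when an epoch ends. A lookup takes $O(h)$ time, which is within the cost already charged to a hit.

The lists occupy $O(N/h)$ words and $O(B\log h)$ further bits. The sample takes $o(n)$ bits, and the remaining state takes $O(1)$ bits per item. The total is $O(N)$ bits, in addition to the edge numbering for trusses. This proves Theorem 2. ∎

## 5 Trusses in the Regular PSAM

We now ask whether the filter itself can be removed. A lower bound needs an assumption, since if $\mathsf L=\mathsf P$ then trusses can be computed in logarithmic space. Our circuits have fan-in at most two and constant inputs, and are listed in topological order.

**Circuit Evaluation Hypothesis.** *For no $\delta>0$ can circuits with $s$ gates be evaluated, with bounded error, simultaneously in polynomial time and $O(s^{1-\delta})$ space.*

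The time restriction matters. Building on Williams [20], Shalunov [17] evaluates circuits in $O(\sqrt{s\log s})$ space, but that algorithm is not known to run in polynomial time.

### 5.1 Exact Computation

**Theorem 3.** *A logspace reduction maps a circuit with $s$ gates to a graph with $O(\sqrt s\log^4s)$ vertices and $O(s\log^2s)$ edges, together with an edge that lies in the 6-truss exactly when the circuit outputs true.*

The main difficulty is to use so few vertices without creating unintended triangles. We first encode the circuit in a bounded-degree graph. We then embed that graph in a product of two small graphs, and turn each of its vertices into an edge between the two factors.

**Demand Graphs.** Given demands $\theta(v)$ on the vertices of a graph, its *kernel* is the largest vertex set in which each $v$ has at least $\theta(v)$ neighbors. Subdividing an edge by vertices of demand 2 does not change which original vertices are in the kernel, since the new path survives exactly when both of its ends do. The next lemma follows the approach of Anderson and Mayr [1].

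**Lemma 6.** *In logspace, a circuit can be converted into a graph $H$ with $O(s)$ vertices, degrees at most 6 and demands in $\{0,\dots,6\}$, in which a given vertex lies in the kernel exactly when the circuit outputs true.*

*Proof.* Make the circuit monotone by computing each gate together with its negation. Reduce the fan-out to two using one-input AND gates. The size remains $O(s)$.

Create a vertex for each gate and constant. Replace each wire from $u$ to $v$ by new vertices $x,y,z$ and edges $ux,uy,xz,yz,zv$. A false constant has demand equal to its degree plus one. OR gates and the vertices $z$ have demand equal to their degree minus one. Every other vertex has demand equal to its degree.

The true gates and constants, together with the vertices of their outgoing wires, meet all their demands. Conversely, false constants are outside the kernel. If $u$ is outside it, then so are $x$ and $y$, and hence $z$, on every wire leaving $u$. By induction in topological order, every false gate is outside the kernel. ∎

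**Routing.** Pad $V(H)$ with isolated vertices to $\{0,1\}^D$, where $D$ is even and $2^D=\Theta(s)$. Let $Q_D$ be the hypercube, $K_\Lambda$ the complete graph on a set $\Lambda$ of *tags*, and $\square$ the Cartesian product.

**Lemma 7.** *For a set $\Lambda$ of size $O(D^2)$, a subdivision of $H$ can be found in logspace as a subgraph of $K_\Lambda\square Q_D$. Vertex $v$ is placed at $(\theta(v),v)$, the tags $0,\dots,6$ are used by no other vertices, and every edge of $H$ is subdivided.*

*Proof.* An edge $uv$ with $u<v$ has *class* $(i,i')$ if $v$ is the $i$-th neighbor of $u$ and $u$ is the $i'$-th neighbor of $v$. In each of the 36 classes, $u\mapsto v$ is a partial injection. Extend it to a permutation $\pi$ by matching unused sources and destinations in order.

Put a token at each position $u$, and sort the tokens by $\pi(u)$ using $D$ passes of radix sort. After pass $r$, the position of token $u$ is the rank of $(\pi(u)\bmod2^r,\,u)$, which is computable in logspace. Within a pass, a token moves from its old position $p$ to its new position $p'$ in $D$ steps, correcting one bit per step from least to most significant.

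The *color* of a token in pass $r$ is the $r$-th lowest bit of its destination. Tokens of one color keep their order and receive consecutive positions. Any two of them therefore satisfy $0<|p_1'-p_2'|\le|p_1-p_2|$. If they met after $j$ steps, we would have $|p_1-p_2|<2^j$ and $p_1'\equiv p_2'\pmod{2^j}$, which is impossible.

In step $j$ of pass $r$, a token first changes its tag to
$$(\text{class},\ r,\ j,\ \text{color},\ \text{current value of bit } j),$$
and then flips bit $j$ if needed. Two tokens with the same tag start the step at different positions that agree in bit $j$. They differ in another bit, so they share no vertex during the step. The tokens thus trace disjoint paths.

For each edge $uv$, join the path of its token to $(\theta(u),u)$ and $(\theta(v),v)$. Discard the other tokens. ∎

*Proof of Theorem 3.* Write $K_\Lambda\square Q_D=P_1\square P_2$, where $P_1=K_\Lambda\square Q_{D/2}$ and $P_2=Q_{D/2}$. Let $\hat P_i$ be $P_i$ with every edge subdivided once. Both graphs $\hat P_i$ have $O(\sqrt s\log^4s)$ vertices and edges.

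Subdivide each edge of the graph from Lemma 7 once more, and call the result $H^*$. It sits naturally in $\hat P_1\square\hat P_2$. Its vertices have the forms $(a,b)$, $(e,b)$ and $(a,f)$, where $a,b$ are vertices and $e,f$ are edges of $P_1,P_2$, respectively.

This copy of $H^*$ is induced. No two vertices of the first form are adjacent in the product. The product neighbors of $(e,b)$ are its two neighbors in $H^*$ and pairs $(e,f)$, which do not belong to $H^*$. The case of $(a,f)$ is symmetric.

Give all subdivision vertices demand 2. The demand of a vertex of $H^*$ then depends only on its first coordinate $a\in V(\hat P_1)$. It equals the tag if $a$ is a vertex of $P_1$ with a tag in $\{0,\dots,6\}$, and it equals 2 otherwise. Call it $\theta(a)$.

Build $G$ as follows.

1. Take the disjoint union of $\hat P_1$, $\hat P_2$ and six vertices $z_1,\dots,z_6$.
2. Join $z_j$ to every vertex of $\hat P_2$, and to every $a\in V(\hat P_1)$ with $j\le6-\theta(a)$.
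3. Complete each edge created so far to a $K_8$, using six new vertices for each edge.
4. For each vertex $(a,b)$ of $H^*$, with $a\in V(\hat P_1)$ and $b\in V(\hat P_2)$, add a *cell edge* $ab$.

Every edge from steps 1–3 lies in a $K_8$, and hence in the 6-truss. Now consider a triangle containing a cell edge $ab$. Its third vertex cannot come from step 3, since no edge from steps 1–2 joins $\hat P_1$ to $\hat P_2$. Exactly $6-\theta(a)$ of these triangles use a vertex $z_j$.

Each remaining triangle consists of $ab$, an edge of $\hat P_1$ or $\hat P_2$, and a second cell edge. Since $H^*$ is induced, these triangles correspond exactly to the neighbors of $(a,b)$ in $H^*$. Thus $ab$ has six surviving triangles exactly when at least $\theta(a)$ of these neighbors survive. The cell edges of the 6-truss are therefore the kernel of $H^*$, and Lemma 6 supplies the distinguished edge.

The graph $H^*$ has $O(sD^2)$ vertices, which gives the edge bound. Every step runs in logspace. ∎

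**Corollary 1.** *Let $0<\delta\le1/2$. Suppose that a polynomial-work PSAM algorithm decides membership in the 6-truss with $O(n+m^{1-\delta})$ words of small-memory and at most that many large-memory writes. Then circuits can be evaluated in polynomial time and $\tilde O(s^{1-\delta})$ space, and the hypothesis is false.*

*Proof.* Simulate the algorithm depth-first on the graph of Theorem 3. Recompute each input word when it is read, and keep the large-memory writes in a dictionary. ∎

In particular, a deterministic polynomial-work algorithm in the regular PSAM with no writes would evaluate circuits in polynomial time and $\tilde O(\sqrt s)$ space.

### 5.2 Approximation

**Theorem 4.** *Let $m\ge n$ and $0<\varepsilon\le1/2$. A randomized polynomial-work algorithm with $O(n)$ words and no large-memory writes reports an estimate for every edge $e$. Whp, each estimate differs from $\kappa(e)$ by at most*
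$$\varepsilon\kappa(e)+O\big(\varepsilon^{-1}\sqrt{m/n}\,\log n\big).$$
*Under the Circuit Evaluation Hypothesis, no algorithm with these resources achieves error $\kappa(e)/20+O((m/n)^{1/2-\gamma})$ for any fixed $0<\gamma\le1/2$.*

*Proof.* Sample a vertex set $S$ at rate $p=\sqrt{n/m}$. Repeat until $G[S]$ has at most $2n$ edges. Each attempt succeeds with probability at least $1/2$, so $O(\log n)$ attempts suffice whp.

For each edge $e=uv$, copy $G_e=G[S\cup\{u,v\}]$ into small-memory. It has $O(n)$ edges. Compute the trussness $k'$ of $e$ in $G_e$ using counters, and report $k'/p$.

For the analysis, fix an order in which Lemma 1 removes the edges of $G$ one at a time. For an edge $f$, let $U(f)$ be the set of third vertices of its triangles in $C_{\kappa(f)}$. Let $U'(f)$ be the set of third vertices of its triangles at the time of its removal. Then $|U(f)|\ge\kappa(f)\ge|U'(f)|$. By Chernoff bounds, for some $\lambda=O(\varepsilon^{-1}\log n)$, whp every $f$ satisfies
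$$|U(f)\cap S|\ge(1-\varepsilon)p\kappa(f)-\lambda,\qquad |U'(f)\cap S|\le(1+\varepsilon)p\kappa(f)+\lambda.$$
Conditioning on a successful attempt at most doubles the failure probability.

Apply the first inequality to the edges of $C_{\kappa(e)}\cap G_e$. It gives $k'\ge(1-\varepsilon)p\kappa(e)-\lambda$. For the other direction, let $f$ be the earliest removed edge of the $k'$-truss of $G_e$. Then $\kappa(f)\le\kappa(e)$, and the triangles of $f$ in that truss have their third vertices in $U'(f)\cap(S\cup\{u,v\})$. Hence $k'\le(1+\varepsilon)p\kappa(e)+\lambda+2$.

For the lower bound, take the graph of Theorem 3. Replace each vertex by $t=\lceil s^{(1-\gamma)/2}\rceil$ independent copies and each edge by a complete bipartite graph. This multiplies every trussness by exactly $t$. Indeed, each edge in the copies of a $k$-truss lies in at least $tk$ triangles among them, and the earliest-edge argument above gives the matching upper bound.

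A copy of the distinguished edge now has trussness at least $6t$ or at most $5t$, according to the value of the circuit. The new graph has average degree $\tilde O(t\sqrt s)=\tilde O(s)$, so the assumed additive error is $\tilde O(s^{1/2-\gamma})=o(t)$. The estimate therefore distinguishes the two cases. The new graph has $\tilde O(s^{1-\gamma/2})$ vertices, and the simulation of Corollary 1 contradicts the hypothesis. ∎

## 6 Related Work

Trusses were introduced by Cohen [7]. Wang and Cheng [19] and Burkhardt, Faber and Harris [5] compute them with $O(m)$ words, and Shi, Dhulipala and Shun [18] give work-efficient parallel algorithms. All of these maintain a support counter for each edge. The external-memory algorithms of [19] write their intermediate state to disk. We know of no earlier exact algorithm with $\tilde O(m\alpha)$ work that fits in the relaxed PSAM without writes.

Core decomposition takes linear time with $O(n)$ words [15]. Elmasry, Hagerup and Kammer [12] study basic graph algorithms with about $O(n)$ bits. Banerjee et al. [2] compute a degeneracy order, given the degeneracy, in linear time with $O(m+n)$ bits. They also use small queues that may overflow, as our table does, for breadth-first search. We know of no earlier near-linear-time core decomposition of general graphs with $O(n)$ bits.

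Several of our ingredients have precedents. Measuring progress by halving the distance to a threshold is familiar from distributed monitoring [9], where the participants store counters. The sampled counters of Section 4 descend from Morris [16]. The collision argument in Lemma 7 is the classical one for packing on a butterfly [14]. Sampling has been used to approximate core numbers [13] and the maximum trussness of a graph [8]. Earlier hardness results for peeling concern parallel time [1] and dynamic updates [10]. Theorem 3 additionally controls the number of vertices, which is what the PSAM requires.

## 7 Conclusion

We have shown that exact peeling with streamed output needs only about one bit per item, at a polylogarithmic cost in work and depth. Truss decomposition therefore fits in the relaxed PSAM without writes. Under the Circuit Evaluation Hypothesis, it has no polynomial-work algorithm without writes in the regular PSAM.

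Two questions remain open. The first is whether the logarithmic overhead can be removed entirely. The second is whether all trussness values can be stored in $O(m)$ bits so that, with the read-only graph, any one of them can be retrieved quickly.

## References

1. R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.
2. N. Banerjee, S. Chakraborty, V. Raman and S. R. Satti. Improved space efficient linear time algorithms for BFS, DFS and applications. arXiv:1606.04718.
3. G. E. Blelloch, D. Ferizovic and Y. Sun. Just join for parallel ordered sets. SPAA, 2016.
4. R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. J. ACM, 1999.
5. P. Burkhardt, V. Faber and D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523.
6. N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. SIAM J. Comput., 1985.
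7. J. Cohen. Trusses: Cohesive subgraphs for social network analysis. Technical report, National Security Agency, 2008.
8. A. Conte, R. Grossi, A. Marino and L. Versari. Efficient estimation of graph trussness. arXiv:2010.00967.
9. G. Cormode, S. Muthukrishnan and K. Yi. Algorithms for distributed functional monitoring. SODA, 2008.
10. Y. S. Couto and C. G. Fernandes. Hardness of dynamic core and truss decompositions. arXiv:2509.13584.
11. L. Dhulipala, C. McGuffey, H. Kang, Y. Gu, G. E. Blelloch, P. B. Gibbons and J. Shun. Sage: Parallel semi-asymmetric graph algorithms for NVRAMs. PVLDB, 2020. arXiv:1910.12310.
12. A. Elmasry, T. Hagerup and F. Kammer. Space-efficient basic graph algorithms. STACS, 2015.
13. H. Esfandiari, S. Lattanzi and V. Mirrokni. Parallel and streaming algorithms for k-core decomposition. arXiv:1808.02546.
14. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures.* Morgan Kaufmann, 1992.
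15. D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. J. ACM, 1983.
16. R. Morris. Counting large numbers of events in small registers. Commun. ACM, 1978.
17. Y. Shalunov. Improved bounds on the space complexity of circuit evaluation. arXiv:2504.20950.
18. J. Shi, L. Dhulipala and J. Shun. Theoretically and practically efficient parallel nucleus decomposition. PVLDB, 2021.
19. J. Wang and J. Cheng. Truss decomposition in massive networks. PVLDB, 2012.
20. R. Williams. Simulating time with square-root space. STOC, 2025.
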